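# A minimax formula for mixture models with one known component: Application to local FDR estimation in growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the local FDR can be estimated from $n$ independent observations of a two-component mixture. One component is known. The other has a known weight $a\in[1/n,1/2]$ and is an arbitrary mixture of members of a given family. We bound the minimax mean squared error, divided by $a$, from above and from below by a single function of the family: the largest part of the Bayes risk that is due to likelihood ratios above a cap. At a fixed additive accuracy, the cap is of order $n$ in the lower bound and of order $n/D$ in the upper bound, where $D$ is the metric entropy of the family.

For $d$-dimensional Gaussian statistics with identity covariance and an arbitrary distribution of effects, this gives exact limits. For fixed $a$, the minimax risk is asymptotically the quadratic Bayes risk of a one-dimensional two-group problem with shift $\sqrt2\log n/\sqrt d$. Uniformly consistent estimation is therefore possible if and only if $d=o(\log^2n)$. For $a=n^{-\beta}$ with $0<\beta<1$ and $d\sim\kappa\log n$, the normalized risk jumps from 0 to 1 at $(\kappa/2)\log(1+2/\kappa)=1-\beta$. Below these thresholds, consistency is achieved by maximizing a concave likelihood with quasi-polynomially many capped components.

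**Key words:** Empirical Bayes, Local FDR, Minimax risk, Mixture model, Multiple testing, Phase transition.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density

$$g(x)=af(x)+(1-a)\phi(x),\tag{1}$$

where the null density $\phi$ is known. The hidden label $Z_i$ equals 1 if $X_i$ was drawn from $f$, and 0 otherwise. We want to estimate the posterior probability

$$\tau(x)=\Pr\{Z_i=1\mid X_i=x\}=af(x)/g(x),\tag{2}$$

whose complement is the local FDR of [Efron *et al.* (2001)].

[Robin *et al.* (2007)] estimate $\tau$ by a weighted kernel method that exploits the knowledge of $\phi$. They prove that their iteration converges, and they compare methods by simulation, using the mean squared error of the estimated $\tau(X_i)$. We ask how small this error can be made by any method. No uniform guarantee is possible over all densities $f$, so we take

$$f=\int p_\theta\,dG(\theta),\tag{3}$$

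where the family $(p_\theta)$ is known and the distribution $G$ of the effects is completely unknown. Two cases motivate this setting:

- each gene yields one $z$-score, so that $\phi=\mathcal N(0,1)$ and $p_\theta=\mathcal N(\theta,1)$;
- each gene yields $d$ statistics, for instance one per tissue or study ([Ploner *et al.* (2006)], [Urbut *et al.* (2019)]). The basic model is then $\phi=\mathcal N(0,I_d)$ and $p_\theta=\mathcal N(\theta,I_d)$.

We show that the answer depends on which likelihood ratios $p_\theta/\phi$ exceed $n$. For a family of moderate entropy, the part of the alternative below this level can be learned, whatever $G$ is. The part above it cannot be learned in the worst case.

For Gaussian statistics, this reduces the problem to a *single* minimax test against effects of norm at least $\sqrt{2\log n}$. We deduce the exact asymptotic minimax risk for fixed $a$, uniformly in the dimension, and a sharp threshold when $a\to0$. For fixed $a$ the critical dimension is of order $\log^2n$, which is about 100 for 20,000 genes.

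Earlier work on the estimation of $f$ and $\tau$ is mostly set in fixed dimension. [Nguyen and Matias (2014)] and [Chagny *et al.* (2022)] give rates for weighted kernel estimates of a smooth $f$ on the line. [Xiang *et al.* (2024)] study pointwise estimation of local rates for scalar Gaussian statistics. For Gaussian mixture densities with sub-Gaussian $G$, [Saha and Guntuboyina (2020)] and [Wang and Li (2026)] bound the squared Hellinger risk, whose sharp order for fixed $d$ is $(\log n)^d/n$. This expression exceeds 1 as soon as $d>\log n/\log\log n$.

In high dimension, [Doss *et al.* (2023)] and [Diakonikolas and Kane (2024)] estimate finite Gaussian mixtures under bounds on the number of components and on their means. [Blanchard *et al.* (2010)] and [Marandon *et al.* (2024)] treat model (1) as a classification problem and obtain upper bounds relative to a chosen class of rules. To our knowledge, neither the minimax risk for $\tau$ with unrestricted $G$ nor its critical dimension was known.

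The general result and an estimation algorithm are given in Section 2. Gaussian statistics are treated in Section 3, and consequences for false positive and negative rates in Section 4. Section 5 compares the result with the weighted kernel estimate.

## 2 Estimation of the posterior probabilities

### 2.1 Capped likelihood ratios

Throughout, $1/n\le a\le1/2$, $\bar a=1-a$, and $C$ denotes an absolute constant. We write $P_0$ and $\mathbb E_0$ for probability and expectation under $\phi$. Each alternative $P_\theta$, $\theta\in\Theta$, is assumed to be absolutely continuous with respect to $P_0$, with a jointly measurable likelihood ratio $L_\theta=p_\theta/\phi$.

An estimate is a vector $\widehat\tau\in[0,1]^n$ computed from the whole sample. It may use the value of $a$. Its risk and the minimax risk are

$$R(\widehat\tau,G)=\frac1{na}\sum_{i=1}^n\mathbb E_G\big(\widehat\tau_i-\tau_G(X_i)\big)^2,\qquad \rho_n=\inf_{\widehat\tau}\sup_G R(\widehat\tau,G).$$

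We divide by the expected number $na$ of signals so that the risk remains meaningful when $a$ is small. Since $\mathbb E\tau_G(X_i)=a$, the constant estimate $\widehat\tau_i=a$ shows that $\rho_n\le\bar a$.

A *rule* is a measurable function $h$ of one observation, with values in $[0,1]$. For a $P_0$-integrable function $u\ge0$, define

$$Q(h,u)=\mathbb E_0\big[\bar ah^2+u(1-h)^2\big],\qquad B(u)=\mathbb E_0\Big[\frac{\bar au}{\bar a+u}\Big],\qquad h_u=\frac u{\bar a+u}.$$

Completing the square gives

$$Q(h,u)-B(u)=\mathbb E_0\big[(\bar a+u)(h-h_u)^2\big].\tag{4}$$

The functional $B$ is nondecreasing, concave and subadditive, and $|B(u)-B(v)|\le\mathbb E_0|u-v|$.

For a cap $T>0$, put

$$u_G=a\int L_\theta\,dG(\theta),\qquad u_G^T=a\int(L_\theta\wedge T)\,dG(\theta).$$

Then $g/\phi=\bar a+u_G$, $\tau_G=h_{u_G}$ and $Q(h,u_G)=\mathbb E_G(h(X_1)-Z_1)^2$. Thus $B(u_G)$ is the quadratic Bayes risk for predicting a label. The central quantity of this paper is

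$$\Delta(T)=\frac1a\sup_G\big[B(u_G)-B(u_G^T)\big].\tag{5}$$

It is the largest part of the Bayes risk that is due to likelihood ratios above $T$. It involves only one observation.

Finally, fix $D\ge1$ and points $\theta_1,\dots,\theta_N\in\Theta$, with $N\le e^D$, such that

$$\min_j\mathbb E_0|L_\theta\wedge n-L_{\theta_j}\wedge n|\le1/n\qquad\text{for all }\theta\in\Theta.\tag{6}$$

Given $G$, let $G'$ be its image under the map sending $\theta$ to the first minimizer in (6). Then

$$\mathbb E_0|u_G^T-u_{G'}^T|\le a/n\qquad\text{for all }T\le n.\tag{7}$$

The number $D$ is the entropy of the family itself. The set of its mixtures can be far larger. For Gaussian shifts, we shall see that $D=Cd\log n$ is admissible.

### 2.2 The minimax risk

**Theorem 1** *For every family satisfying (6), every $a\in[1/n,1/2]$ and every $\varepsilon\in(0,1)$,*

$$\Delta(n/\varepsilon^2)-3\varepsilon\ \le\ \rho_n\ \le\ \Delta(\varepsilon^3n/D)+39\varepsilon.$$

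*The lower bound does not require (6).*

For the upper bound, we construct a small set of rules that handles all capped alternatives. We complete each rule against the worst possible remainder, and then let the data choose among the completed rules. For the lower bound, we replace $G$ by a random discrete distribution, most of whose atoms never appear in the sample. These steps are the four lemmas below, which are proved in the Appendix.

**Lemma 1** *Let $T=\varepsilon^3n/D$. There is a set $\mathcal H$ of rules, with $\log|\mathcal H|\le\varepsilon^2na$, such that for every $G$*

$$\min_{h\in\mathcal H}Q(h,u_G^T)\le B(u_G^T)+6a\varepsilon.$$

**Lemma 2** *For every rule $h$ and every $T>0$, there is a rule $h^*$ such that*

$$Q(h^*,u_G)\le Q(h,u_G^T)+a\Delta(T)\qquad\text{for all }G.$$

**Lemma 3** *Let $\mathcal K$ be a finite set of rules, and let $e(h)=\mathbb E_G(h-\tau_G)^2(X_1)$. If $\widehat h$ minimizes*

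$$\Gamma(h)=\frac1m\sum_{j=1}^m(1-h(X_j))^2+2\bar a\,\mathbb E_0h$$

*over $\mathcal K$, then for every $G$*

$$(1-\varepsilon)\,\mathbb E_G\,e(\widehat h)\le\min_{h\in\mathcal K}e(h)+\frac{16\log|\mathcal K|}{\varepsilon m}.$$

**Lemma 4** *Let $G_M$ be the empirical distribution of $M$ independent draws from $G$. Generate the sample from the model with mixing distribution $G_M$, and let $\overline{\mathbb E}$ average over both stages. For every estimate, every $i$ and every $T>0$,*

$$\overline{\mathbb E}(\widehat\tau_i-Z_i)^2\ge B(u_G)-\frac{na^2}M,\qquad \overline{\mathbb E}B(u_{G_M})\le B(u_G^T)+\frac MT.$$

**Proof of Theorem 1.** For the upper bound, take $T=\varepsilon^3n/D$ and $\mathcal K=\{h^*:h\in\mathcal H\}$. By (4), $e(h^*)=Q(h^*,u_G)-B(u_G)$. Since $B(u_G^T)\le B(u_G)$, Lemmas 1 and 2 give

$$\min_{h\in\mathcal K}e(h)\le a\Delta(T)+6a\varepsilon.$$

Let $\widehat h_{-i}$ be the rule selected in Lemma 3 from the $n-1\ge n/2$ observations other than $X_i$, and set $\widehat\tau_i=\widehat h_{-i}(X_i)$. Then

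$$(1-\varepsilon)R(\widehat\tau,G)\le\Delta(T)+6\varepsilon+32\varepsilon$$

for every $G$. The upper bound follows because $\rho_n\le1$.

For the lower bound, take $T=n/\varepsilon^2$ and $M=\lceil na/\varepsilon\rceil$. As $na\ge1$,

$$na^2/M\le a\varepsilon,\qquad M/T\le2a\varepsilon.\tag{8}$$

Given $G_M$ and the sample, $Z_i$ has mean $\tau_{G_M}(X_i)$. Hence

$$\mathbb E_{G_M}\big(\widehat\tau_i-\tau_{G_M}(X_i)\big)^2=\mathbb E_{G_M}(\widehat\tau_i-Z_i)^2-B(u_{G_M}).$$

By Lemma 4, the average of $R(\widehat\tau,G_M)$ is at least $[B(u_G)-B(u_G^T)]/a-3\varepsilon$. The maximal risk is at least this average, and $G$ is arbitrary. ■

**Gap between the two caps.** For $T_1\le T_2$, the Lipschitz property of $B$ gives

$$0\le\Delta(T_1)-\Delta(T_2)\le\sup_\theta\int_{T_1}^{T_2}P_0(L_\theta>x)\,dx.\tag{9}$$

So $\rho_n=\Delta(n)+o(1)$ for any sequence of families in which, for each fixed $\varepsilon$, this supremum tends to zero between the two caps of Theorem 1. Section 3 treats the Gaussian case.

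**Origin of the tools.** Lemma 1 uses Maurey's sampling argument (see [Barron (1993)]). Combining this argument with truncated likelihood ratios is standard in channel resolvability ([Han and Verdú (1993)]). Lemma 4 is a random coding argument in the manner of [Shannon (1957)]. The criterion of Lemma 3 comes from density ratio estimation and from learning with positive and unlabeled data ([Kanamori *et al.* (2009)], [du Plessis *et al.* (2015)]). A related comparison between likelihood ratios and sample size governs importance sampling ([Chatterjee and Diaconis (2018)]). Our contribution is the quantity (5) and the completion step of Lemma 2, which make the two bounds meet.

### 2.3 Estimation algorithm

The estimate of Theorem 1 comes from a minimax theorem and is not explicit. An explicit estimate is available when a preliminary test can remove the large likelihood ratios. Let $A$ be the acceptance region of this test, let $1\le T\le n$, and put

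$$\delta=\frac{P_0(A^c)}a+\sup_\theta P_\theta\big(A\cap\{L_\theta>T\}\big),\qquad \eta=4\sqrt{\frac{T(D+\log n)}n}.$$

We fit $g/\phi$ on $A$ by $q_w=\sum_{j=0}^Nw_j\psi_j$, where $\psi_0=1$ and $\psi_j=L_{\theta_j}\wedge T$ for $j\ge1$. Write $P_n$ for the sample average and $|w|=\sum_{j\ge1}w_j$. Let $\widehat w$ maximize the concave function

$$\mathcal L(w)=P_n[1_A\log q_w]-\mathbb E_0[1_Aq_w]-\eta|w|\tag{10}$$

over $w\ge0$, and let $\widehat q=q_{\widehat w}$. Given a value $\widehat a\in[0,1]$ for the proportion, set

$$\widehat\tau_i=\Big(1-\frac{1-\widehat a}{\widehat q(X_i)}\Big)_+\ \text{ if }X_i\in A,\qquad \widehat\tau_i=1\ \text{ otherwise.}\tag{11}$$

**Algorithm 1**

- **Initialization.** Set $c_0=P_0(A)$ and $c_j=\mathbb E_0[1_A\psi_j]+\eta$ for $j\ge1$. Choose all $w_j>0$.
- **Posterior weights.** For $X_i\in A$, compute $p_{ij}=w_j\psi_j(X_i)/q_w(X_i)$.
- **Update.** Replace $w_j$ by $\sum_{i:X_i\in A}p_{ij}/(nc_j)$, and return to the previous step.
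- **Output.** Apply (11) to the limit $\widehat w$.

**Link with the E-M algorithm.** In the variables $c_jw_j/P_n(A)$, this is the E-M iteration for the weights of a mixture with fixed components $\psi_j/c_j$. From positive initial weights, that iteration converges to a maximizer of the likelihood ([Csiszár and Tusnády (1984)]). Algorithm 1 therefore converges to a maximizer of (10). If no observation lies in $A$, then $\widehat w=0$.

**Theorem 2** *Assume (6), $\eta\le1$ and $\delta\le1$. With $\widehat a=a$, the estimate (11) satisfies*

$$\sup_GR(\widehat\tau,G)\le2\eta+2\delta+9/\sqrt{na}.$$

*With any other statistic $\widehat a\in[0,1]$, the risk at $G$ is at most twice this bound plus $8\,\mathbb E_G(\widehat a-a)^2/a$.*

The proof uses the following inequality, which is established in the Appendix.

**Lemma 5** *For real numbers $q\ge\bar a$, $\bar q>0$ and $\widehat q>0$,*

$$\Big(1\wedge\frac{\bar a}{\widehat q}-\frac{\bar a}q\Big)^2\le(\widehat q-\bar q)\Big(\frac1q-\frac1{\widehat q}\Big)+2\,\frac{|q-\bar q|}q.$$

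**Proof of Theorem 2.** Let $q=g/\phi\ge1/2$ and $\bar q=\bar a+u_{G'}^T$. Then $\bar q=q_{\bar w}$ with $\bar w_0=\bar a$ and $|\bar w|=a$. The variables

$$\zeta_j=P_n[1_A\psi_j/q]-\mathbb E_0[1_A\psi_j]$$

are centered. For $j\ge1$, the summands lie in $[0,2T]$ and have second moment at most $2T$. By Bernstein's inequality, the event $\Omega=\{\max_{j\ge1}|\zeta_j|\le\eta\}$ fails with probability at most

$$2e^D\exp\{-n\eta^2/(6T)\}\le2/n.$$

For $j=0$, the function $1-\bar a1_A/q$ takes values in $[0,1]$ and has mean $1-\bar aP_0(A)\le2a$. Hence $\operatorname{Var}(1_A/q)\le8a$ and $\mathbb E|\zeta_0|\le\sqrt{8a/n}$.

Differentiating $\mathcal L$ along the ray through $\widehat w$ gives $\mathbb E_0[1_A\widehat q]+\eta|\widehat w|=P_n(A)\le1$. Since $P_0(A)\ge1/2$, we have $\widehat w_0\le2$. The derivative of $\mathcal L$ at $\widehat w$ in the direction $\bar w-\widehat w$ is nonpositive, so

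$$P_n\Big[1_A\frac{\bar q-\widehat q}{\widehat q}\Big]-\mathbb E_0[1_A(\bar q-\widehat q)]\le\eta(a-|\widehat w|).$$

On $\Omega$ we also have

$$P_n\Big[1_A\frac{\widehat q-\bar q}q\Big]-\mathbb E_0[1_A(\widehat q-\bar q)]=\sum_{j=0}^N(\widehat w_j-\bar w_j)\zeta_j\le\eta(a+|\widehat w|)+2|\zeta_0|.$$

Add these two inequalities and apply Lemma 5. On $\Omega$, this gives

$$\frac1n\sum_{i:X_i\in A}\big(\widehat\tau_i-\tau_G(X_i)\big)^2\le2\eta a+2|\zeta_0|+2P_n\big[1_A|q-\bar q|/q\big].$$

By (7), the last average has expectation

$$\mathbb E_0[1_A|q-\bar q|]\le a\sup_\theta P_\theta(A\cap\{L_\theta>T\})+a/n.$$

Observations outside $A$ contribute $\mathbb E_G[(1-\tau_G)^21_{A^c}]\le P_0(A^c)$, and the event $\Omega^c$ contributes at most $2/n$. Dividing the total by $a$ gives the first bound.

Replacing $a$ by $\widehat a$ in (11) changes each $\widehat\tau_i$ by at most $|\widehat a-a|/\bar a\le2|\widehat a-a|$. This gives the second bound. ■

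**Value of $a$.** The fit $\widehat q$ does not use $a$. When $a\to0$, the choice $\widehat a=0$ adds only $8a$ to the doubled bound, so the proportion need not be estimated. For fixed $a$, some information about it is necessary in the Gaussian model, because effects arbitrarily close to zero cannot be distinguished from nulls (see [Xiang *et al.* (2024)]).

## 3 Gaussian test statistics

From now on, $P_0=\mathcal N(0,I_d)$ and $P_\theta=\mathcal N(\theta,I_d)$, where $\theta$ ranges over a Borel set $\Theta\subset\mathbb R^d$ and $|\theta|$ is its Euclidean norm. Limits are taken as $n\to\infty$. The quantities $d$, $a$ and $\Theta$ may depend on $n$.

### 3.1 Reduction to a single test

Suppose that only one observation is available, and that the effect is known to have norm at least $r$. The minimax quadratic risk of this testing problem is

$$V(r)=\frac1a\inf_h\ \sup_{\theta\in\Theta,\,|\theta|\ge r}\big[\bar a\,\mathbb E_0h^2+a\,\mathbb E_\theta(1-h)^2\big],$$

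with $V(r)=0$ if there is no such $\theta$. Let $r_n=\sqrt{2\log n}$. At this radius the Kullback–Leibler divergence from the null equals $\log n$.

**Theorem 3** *For $n\ge3$, $a\in[1/n,1/2]$ and any $\Theta\subset\mathbb R^d$ as above, with $D$ as in (6),*

$$\Delta(n)-C\,\frac{\log\log n}{\sqrt{\log n}}\ \le\ \rho_n\ \le\ \Delta(n)+C\,\frac{\log(D\log n)}{\sqrt{\log n}}.$$

*Moreover, for every $z>0$,*

$$V(r_n+z)-e^{-z^2/8}\ \le\ \Delta(n)\ \le\ V(r_n-z)+e^{-z^2/2}.$$

The Gaussian computations are collected in one lemma, which is proved in the Appendix.

**Lemma 6** *Let $T>1$, $t=\sqrt{2\log T}$ and $z>0$.*

*(i) For every $\theta$, $P_0(L_\theta>T)\le1/(T\sqrt{4\pi\log T})$.*

*(ii) If $|\theta|\le t-z$, then $P_\theta(L_\theta>T)\le e^{-z^2/2}$.*

*(iii) If $|\theta|\ge t+z$, then $\mathbb E_0(L_\theta\wedge T)\le e^{-z^2/8}$.*

*(iv) Condition (6) can be satisfied with $D=Cd\log n$.*

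**Proof of Theorem 3.** By (9) and Lemma 6(i), for $1\le T_1<T_2$,

$$\Delta(T_1)-\Delta(T_2)\le\frac{\sqrt{\log T_2}-\sqrt{\log T_1}}{\sqrt\pi}\le\frac{\log(T_2/T_1)}{\sqrt{\log T_2}}.$$

Apply Theorem 1 with $\varepsilon=(\log n)^{-1/2}$, and use this inequality to move both caps to $n$. This proves the first statement when $\varepsilon^3n/D\ge1$. Otherwise $\log(D\log n)\ge\frac23\log n$, so the upper bound is trivial, and the lower bound is unaffected.

The minimax theorem stated in the proof of Lemma 2 shows that $aV(r)$ is the supremum of $B(u_G)$ over all $G$ carried by $\{|\theta|\ge r\}$. For $r=r_n+z$, each such $G$ satisfies

$$B(u_G^n)\le\mathbb E_0u_G^n\le ae^{-z^2/8}$$

by Lemma 6(iii). This gives the lower bound on $\Delta(n)$.

For the upper bound, split an arbitrary $G$ into its restriction $G_1$ to $\{|\theta|<r_n-z\}$ and the remainder $G_2$. Then

$$u_G\le u_G^n+a\int(L_\theta-n)_+\,dG_1+a\int L_\theta\,dG_2.$$

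By Lemma 6(ii), the value of $B$ at the second term is at most $ae^{-z^2/2}$. Its value at the third term is at most $aV(r_n-z)$, since normalizing $G_2$ can only increase it. Subadditivity of $B$ completes the proof. ■

**Sparse effect vectors.** Theorem 3 turns results on minimax testing into results on the local FDR. For example, fix $a$, and let $\Theta$ consist of the vectors with at most $k$ nonzero coordinates, where $1\le k<\sqrt d$. Put $\lambda^2=k\log(1+d/k^2)$.

Let $E(r)$ be the minimax sum of the two error probabilities for testing $\theta=0$ against $\{\theta\in\Theta:|\theta|\ge r\}$. By Theorem 12 of [Collier *et al.* (2017)], $E(r)\to0$ if $r/\lambda\to\infty$, and $E(r)\to1$ if $r/\lambda\to0$. Thresholding a rule at $1/2$, and conversely using a test as a rule, gives $E(r)/4\le V(r)\le E(r)/a$.

Applying Lemma 6(iv) on each coordinate subspace allows $D=Ck\log(nd)$, which is $O(\log^2n)$ when $\lambda^2=o(\log n)$. Theorem 3 now gives $\rho_n\to0$ if $\lambda^2/\log n\to0$, and $\liminf\rho_n\ge1/4$ if $\lambda^2/\log n\to\infty$.

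### 3.2 Arbitrary effects

Now let $\Theta=\mathbb R^d$. With $\xi\sim\mathcal N(0,1)$, define

$$m_a(s)=\mathbb E\Big[\frac{\bar a}{\bar a+a\,e^{s\xi+s^2/2}}\Big].$$

The product $a\,m_a(s)$ is the quadratic Bayes risk for the label in the one-dimensional mixture $\bar a\,\mathcal N(0,1)+a\,\mathcal N(s,1)$. The function $m_a$ is continuous on $[0,\infty]$ and positive at every finite $s$, with $m_a(0)=\bar a$ and $m_a(\infty)=0$.

We also need the large deviation exponent of the $\chi^2_d$ distribution:

$$J(y)=\frac y2-\frac d2\log\Big(1+\frac yd\Big)=\frac{y^2}2\int_0^1\frac{x\,dx}{d+yx},\qquad J_n=J(2\log n).$$

The integral form shows that $J(y)/y^2$ is nonincreasing, and that

$$\frac{y^2}{4(d+y)}\le J(y)\le\frac{y^2}{4d}.\tag{12}$$

In particular, $J_n\to\infty$ if and only if $d=o(\log^2n)$.

In Algorithm 1 we use the points given by Lemma 6(iv), together with

$$T=\frac n{\log^4n},\qquad A=\{x:|x|^2\le d+2(1-\gamma)\log n\},\qquad\gamma=\Big(\frac d{\log^2n}\Big)^{1/4}+(\log n)^{-1/4}.\tag{13}$$

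These choices depend only on $n$ and $d$.

**Theorem 4** *Let $\Theta=\mathbb R^d$ and $1/n\le a\le1/2$.*

*(i) If $a$ is fixed, then*

$$\sup_{d\ge1}\ \Big|\rho_n-m_a\Big(\frac{\sqrt2\,\log n}{\sqrt d}\Big)\Big|\longrightarrow0.$$

*In particular, $\rho_n\to0$ if and only if $d=o(\log^2n)$.*

*(ii) If $J_n\to\infty$ and $\liminf J_n/\log(1/a)>1$, then the estimate (11), with the choices (13) and $\widehat a=a$, satisfies $\sup_GR(\widehat\tau,G)\to0$. If moreover $a\to0$, the same holds with $\widehat a=0$.*

*(iii) If $a\to0$ and $\limsup J_n/\log(1/a)<1$, then $\rho_n\to1$.*

For fixed $a$, part (ii) covers the whole range $d=o(\log^2n)$. In case (iii), no estimate has an asymptotically smaller maximal risk than the constant $a$.

Each part uses one lemma, and the three lemmas are proved in the Appendix. The first is the classical Gaussian limit of the $\chi^2$ test ([Ingster and Suslina (2003)]), written for quadratic loss.

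**Lemma 7** *If $a$ is fixed, $r\to\infty$ and $r^2/\sqrt{2d}\to s\in[0,\infty]$, then $V(r)\to m_a(s)$.*

**Lemma 8** *Under the assumptions of Theorem 4(ii), the choices (13) give $\delta\to0$.*

**Lemma 9** *Under the assumptions of Theorem 4(iii), there are mixing distributions $G$, depending on $n$, such that $B(u_G)/a\to1$ and $B(u_G^{n\log n})/a\to0$.*

**Proof of Theorem 4.** (i) By compactness, it suffices to treat subsequences along which $\sqrt2\log n/\sqrt d\to s\in[0,\infty]$. Take $z=(\log n)^{1/4}$, so that $(r_n\pm z)^2/\sqrt{2d}\to s$. Theorem 3 and Lemma 7 give $\Delta(n)\to m_a(s)$ and $\liminf\rho_n\ge m_a(s)$.

If $s>0$, then $d=O(\log^2n)$ and $D=O(\log^3n)$, so Theorem 3 also gives $\limsup\rho_n\le m_a(s)$. If $s=0$, we use $\rho_n\le\bar a=m_a(0)$.

(ii) Here $d=o(\log^2n)$, so $\eta\to0$. Since $J_n\le\log n$, the assumption also implies $na\to\infty$. The result follows from Lemma 8 and Theorem 2.

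(iii) Lemma 9 gives $\Delta(n\log n)\to1$. Apply the lower bound of Theorem 1 with $\varepsilon=(\log n)^{-1/2}$. ■

**Number of signals required.** We have

$$J_n-\log(1/a)=\log(na)-\frac d2\log\Big(1+\frac{2\log n}d\Big).$$

Parts (ii) and (iii) thus compare, on a logarithmic scale, the number of signals $na$ with $(1+2\log n/d)^{d/2}$.

Let $a=n^{-\beta}$ with $0<\beta<1$, and let $d\sim\kappa\log n$ with $\kappa>0$. Then $\rho_n\to0$ for $\kappa<\kappa^*$ and $\rho_n\to1$ for $\kappa>\kappa^*$, where

$$\frac{\kappa^*}2\log\Big(1+\frac2{\kappa^*}\Big)=1-\beta.$$

| $\beta$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| $\kappa^*$ | 8.69 | 2.73 | 0.80 | 0.21 |

Table 1: Critical value of $d/\log n$ when $a=n^{-\beta}$.

**Scope.** These results identify the limit of the minimax risk. They do not give its sharp rate when the limit is zero. They are also not statements about polynomial time: Algorithm 1 uses $\exp\{O(d\log n)\}$ components, a quasi-polynomial number in the range of Theorem 4(ii).

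## 4 False positive and negative rates

For a list $S\subset\{1,\dots,n\}$ of discoveries computed from the sample, put

$$TP(S)=\sum_{i\in S}Z_i,\qquad FP(S)=|S|-TP(S),\qquad FN(S)=\sum_{i\notin S}Z_i.$$

[Robin *et al.* (2007)] estimate the FDR of a list by the average of $1-\widehat\tau_i$ over the list. As in [Sun and Cai (2007)], rank the observations by decreasing $\widehat\tau_i$. Let $\widehat S_\alpha$ be the longest initial segment on which this average is at most $\alpha$. Let $S_\alpha$ be the oracle list built in the same way from the true values $\tau_i=\tau_G(X_i)$.

The threshold of Theorem 4 also determines whether the oracle's discoveries can be matched.

**Corollary 1** *Let $\Theta=\mathbb R^d$.*

*(i) Under the assumptions of Theorem 4(ii), use the estimate given there. For fixed $0<\alpha'<\alpha<1$, uniformly in $G$,*

$$\mathbb E\,FP(\widehat S_\alpha)\le\alpha\,\mathbb E|\widehat S_\alpha|+o(na),\qquad\mathbb E\,TP(\widehat S_\alpha)\ge\mathbb E\,TP(S_{\alpha'})-o(na).$$

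*(ii) Under the assumptions of Theorem 4(iii), let $S$ be any procedure, and let $S^\circ=\{i:\tau_i>1/2\}$. There is a sequence of mixing distributions under which*

$$\mathbb E\big[FP(S^\circ)+FN(S^\circ)\big]=o(na)\qquad\text{and}\qquad\mathbb E\Big[\frac{TP(S)}{\max(na,|S|)}\Big]\to0.$$

In case (ii) the oracle makes almost no errors. The procedure either finds a vanishing fraction of the signals or returns a list made almost entirely of false positives.

**Proof.** (i) Let $W^2=\sum_i(\widehat\tau_i-\tau_i)^2$, so that $\mathbb EW^2=o(na)$. For every list,

$$\Big|\sum_{i\in S}(\widehat\tau_i-\tau_i)\Big|\le W\sqrt{|S|}.\tag{14}$$

Hence $(1-\alpha)|\widehat S_\alpha|\le\sum_i\tau_i+W|\widehat S_\alpha|^{1/2}$, which implies $\mathbb E|\widehat S_\alpha|=O(na)$. Likewise $\mathbb E|S_{\alpha'}|=O(na)$. Given the sample, $Z_i$ has mean $\tau_i$. The first claim therefore follows from (14) and the Cauchy–Schwarz inequality.

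Let $k=|S_{\alpha'}|$. If $k\le W^2/(\alpha-\alpha')^2$, the oracle's number of true positives is at most this quantity, whose mean is $o(na)$. Otherwise, (14) shows that the average of $1-\widehat\tau_i$ over $S_{\alpha'}$ is at most $\alpha$. Then $\widehat S_\alpha$ contains the $k$ top-ranked indices, and two applications of (14) give

$$\sum_{i\in\widehat S_\alpha}\tau_i\ge\sum_{i\in S_{\alpha'}}\tau_i-2W\sqrt k.$$

Taking expectations proves the second claim.

(ii) Take $G$ from Lemma 9, $T=n\log n$ and $M=\lceil na\sqrt{\log n}\,\rceil$. In the two-stage model of Lemma 4, let $\bar\tau_i$ be the conditional mean of $Z_i$ given the sample alone. Lemma 4 and (8) give

$$\overline{\mathbb E}\,\bar\tau_i^2=a-\overline{\mathbb E}(\bar\tau_i-Z_i)^2=o(a),\qquad\overline{\mathbb E}B(u_{G_M})=o(a).$$

Since $\max(na,|S|)\ge\sqrt{na|S|}$,

$$\overline{\mathbb E}\,\frac{TP(S)}{\max(na,|S|)}=\overline{\mathbb E}\,\frac{\sum_{i\in S}\bar\tau_i}{\max(na,|S|)}\le\overline{\mathbb E}\Big(\frac1{na}\sum_i\bar\tau_i^2\Big)^{1/2}\to0.$$

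Given $G_M$, the expected number of errors of $S^\circ$ is $n\,\mathbb E\min(\tau_1,1-\tau_1)\le2nB(u_{G_M})$. It remains to choose a realization of $G_M$ at which the sum of the two normalized quantities is no larger than its average. ■

## 5 Comparison with the weighted kernel estimate

The estimate of [Robin *et al.* (2007)] extends directly to $\mathbb R^d$. With a spherical Gaussian kernel of bandwidth $\sigma$, it is the solution in $(0,1)^n$ of

$$\frac{\widetilde\tau_j}{1-\widetilde\tau_j}=\frac{\sum_i\widetilde\tau_ib_{ij}}{\sum_i\widetilde\tau_i},\qquad b_{ij}=\frac a{\bar a}\,\sigma^{-d}\exp\Big(\frac{|X_j|^2}2-\frac{|X_i-X_j|^2}{2\sigma^2}\Big).$$

This estimate does not use the structure (3). It cannot reach the critical dimension of Theorem 4, even for a very simple alternative.

**Proposition 1** *Let $a$ be fixed, let $d/\log n\to\infty$, and let $G$ be a point mass at a unit vector. For every choice of $\sigma$, possibly depending on the data, $\liminf R(\widetilde\tau,G)>0$.*

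**Proof.** The distribution of $\tau_G(X_1)$ does not depend on $d$ and is carried by $(0,1)$. Choose $c>0$ such that it gives probability at least $1/2$ to $[2c,1-2c]$. It suffices to show that only $o_P(n)$ of the $\widetilde\tau_j$ lie in $[c,1-c]$.

By $\chi^2$ tail bounds, with probability tending to one, $|X_j|^2\le1.1d$ and $|X_i-X_j|^2\ge d$ for all $i\ne j$. We work on this event. If $\sigma\ge2$, every $b_{ij}$ is at most $e^{(0.55-\log2)d}$, so $\max_j\widetilde\tau_j\to0$.

If $\sigma<2$, then

$$\frac{\widetilde\tau_j}{1-\widetilde\tau_j}=\frac{b_{jj}}{\sum_i\widetilde\tau_i}(\widetilde\tau_j+\epsilon_j),\qquad0\le\epsilon_j\le ne^{-d/8}\to0.$$

For large $n$, the condition $\widetilde\tau_j\in[c,1-c]$ thus forces $b_{jj}/\sum_i\widetilde\tau_i\in[1/2,1/c]$. This confines $|X_j|^2$ to an interval of length $2\log(2/c)$, which is the same for all $j$.

Since $(|X_1|^2-d)/\sqrt{2d}$ is asymptotically standard normal, intervals of this length have probability $o(1)$, uniformly in their position. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical frequencies are uniformly $o_P(1)$. ■

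For fixed $a$ and $\log n\ll d\ll\log^2n$, the kernel estimate is therefore inconsistent for a single unit shift. In the same range, Algorithm 1 is consistent uniformly over all effect distributions.

## References

[Barron (1993)] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory.* **39** 930–945.

[Blanchard *et al.* (2010)] Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* **11** 2973–3009.

[Chagny *et al.* (2022)] Chagny, G., Channarond, A., Hoang, V. H. and Roche, A. (2022). Adaptive nonparametric estimation of a component density in a two-class mixture model. *J. Statist. Plann. Inference.* **216** 51–69.

[Chatterjee and Diaconis (2018)] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

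[Collier *et al.* (2017)] Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958. Theorem numbering follows arXiv:1502.00665.

[Csiszár and Tusnády (1984)] Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions.* Suppl. **1** 205–237.

[Diakonikolas and Kane (2024)] Diakonikolas, I. and Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[Doss *et al.* (2023)] Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

[du Plessis *et al.* (2015)] du Plessis, M. C., Niu, G. and Sugiyama, M. (2015). Convex formulation for learning from positive and unlabeled data. *Proc. ICML.* 1386–1394.

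[Efron *et al.* (2001)] Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical Bayes analysis of a microarray experiment. *J. Amer. Statist. Assoc.* **96** 1151–1160.

[Fan (1953)] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA.* **39** 42–47.

[Han and Verdú (1993)] Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory.* **39** 752–772.

[Ingster and Suslina (2003)] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[Kanamori *et al.* (2009)] Kanamori, T., Hido, S. and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *J. Mach. Learn. Res.* **10** 1391–1445.

[Marandon *et al.* (2024)] Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* **52** 157–183.

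[Nguyen and Matias (2014)] Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. *ESAIM Probab. Stat.* **18** 584–612.

[Ploner *et al.* (2006)] Ploner, A., Calza, S., Gusnanto, A. and Pawitan, Y. (2006). Multidimensional local false discovery rate for microarray studies. *Bioinformatics.* **22** 556–565.

[Robin *et al.* (2007)] Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric approach for mixture models: Application to local FDR estimation. Research Report 3, Statistics for Systems Biology Group.

[Saha and Guntuboyina (2020)] Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.

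[Shannon (1957)] Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control.* **1** 6–25.

[Sun and Cai (2007)] Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* **102** 901–912.

[Urbut *et al.* (2019)] Urbut, S. M., Wang, G., Carbonetto, P. and Stephens, M. (2019). Flexible statistical methods for estimating and testing effects in genomic studies with multiple conditions. *Nature Genetics.* **51** 187–195.

[Wang and Li (2026)] Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

[Xiang *et al.* (2024)] Xiang, D., Ignatiadis, N. and McCullagh, P. (2024). Interpretation of local false discovery rates under the zero assumption. arXiv:2402.08792.

## Appendix

**Proof of Lemma 1.** Let $M=\lfloor aT/\varepsilon\rfloor$, which may be zero. Let $\mathcal H$ consist of the rules $h_v$ with

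$$v=\frac a{M+1}\sum_{m=1}^M(L_{\vartheta_m}\wedge T),\qquad\vartheta_m\in\{\theta_1,\dots,\theta_N\}.$$

Then $\log|\mathcal H|\le MD\le\varepsilon^2na$.

Fix $G$, and write $u=u_G^T$ and $u'=u_{G'}^T$. Both lie in $[0,aT]$, so (7) gives $\mathbb E_0(u-u')^2\le a^2T/n\le a\varepsilon/2$.

Draw the $\vartheta_m$ independently from $G'$. At each point, the squared bias of $v$ as an estimate of $u'$ is $u'^2/(M+1)^2\le aTu'/(M+1)^2$. Its variance is at most $MaTu'/(M+1)^2$. The sum is at most $aTu'/(M+1)\le\varepsilon u'$.

Since $\mathbb E_0u'\le a$, some realization satisfies $\mathbb E_0(v-u')^2\le a\varepsilon$, and hence $\mathbb E_0(v-u)^2\le3a\varepsilon$. By (4),

$$Q(h_v,u)-B(u)=\mathbb E_0\frac{\bar a^2(u-v)^2}{(\bar a+u)(\bar a+v)^2}\le\frac{\mathbb E_0(u-v)^2}{\bar a}\le6a\varepsilon.\qquad■$$

**Proof of Lemma 2.** We use the following form of the theorem of [Fan (1953)]. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $F:K\times Y\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_YF=\sup_Y\min_KF$.

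The set $K$ of all rules is convex and weakly compact in $L^2(P_0)$. Put

$$F(k,G)=Q(k,u_G)-Q(h,u_G^T).$$

This function is affine in $G$ and convex in $k$. By dominated convergence it is norm-continuous in $k\in K$, hence weakly lower semicontinuous. Therefore

$$\min_k\sup_GF(k,G)=\sup_G\big[B(u_G)-Q(h,u_G^T)\big]\le a\Delta(T).$$

Any minimizer can be taken as $h^*$. ■

**Proof of Lemma 3.** Since $\bar a\,\mathbb E_0h=\mathbb E_G[(1-\tau_G)h]$, the mean of $\Gamma(h)$ equals $e(h)$ plus a constant that does not depend on $h$. Let $h_0$ minimize $e$ over $\mathcal K$, and put $U_h=(1-h_0)^2-(1-h)^2$. Then $|U_h|\le1$ and

$$\mathbb E_GU_h^2\le4\,\mathbb E_G(h-h_0)^2\le16\,e(h).$$

Let $\xi_h$ be the sample mean of $U_h$ minus its expectation. The inequality $\Gamma(\widehat h)\le\Gamma(h_0)$ reads $e(\widehat h)\le e(h_0)+\xi_{\widehat h}$.

Take $\lambda=\varepsilon/16$. From $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain

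$$\mathbb E_G\exp\{\lambda m(\xi_h-\varepsilon e(h))\}\le1.$$

Summing over $h$ and applying Jensen's inequality gives

$$\mathbb E_G\max_h(\xi_h-\varepsilon e(h))\le\frac{\log|\mathcal K|}{\lambda m},$$

which proves the lemma. ■

**Proof of Lemma 4.** Let $\vartheta_1,\dots,\vartheta_M$ be the draws from $G$. Generate the labels $Z_j$ and independent uniform indices $K_j\in\{1,\dots,M\}$. Draw $X_j$ from $P_{\vartheta_{K_j}}$ if $Z_j=1$, and from $P_0$ otherwise.

Let $E$ be the event that $Z_i=1$ and $K_i=K_j$ for some $j\ne i$ with $Z_j=1$. Its probability is at most $na^2/M$. On $E$, let $X_i'$ be a fresh draw from $\int P_\theta\,dG$. Off $E$, let $X_i'=X_i$.

Condition on all labels, all indices and $(X_j)_{j\ne i}$. On $\{Z_i=1\}\setminus E$, the atom $\vartheta_{K_i}$ has not been used by any other observation, so it still has distribution $G$. It follows that $(Z_i,X_i')$ obeys the model with mixing distribution $G$ and is independent of $(X_j)_{j\ne i}$.

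The estimate computed with $X_i'$ in place of $X_i$ therefore has mean squared error at least $B(u_G)$ for $Z_i$. This replacement changes the loss only on $E$, and by at most 1. This proves the first inequality.

The functions $u_{G_M}$ and $u_{G_M}^T$ agree outside $\bigcup_m\{L_{\vartheta_m}>T\}$. By Markov's inequality, this set has $P_0$-probability at most $M/T$. The integrand defining $B$ lies in $[0,1]$, so $B(u_{G_M})\le B(u_{G_M}^T)+M/T$. Finally, $\overline{\mathbb E}B(u_{G_M}^T)\le B(u_G^T)$ by concavity. ■

**Proof of Lemma 5.** Put

$$\nu=\frac{|\widehat q-q|}{\max(\widehat q,q)}\le1,\qquad\omega=\frac{|q-\bar q|}q,\qquad F=(\widehat q-\bar q)\Big(\frac1q-\frac1{\widehat q}\Big).$$

The numbers $1\wedge(\bar a/\widehat q)$ and $\bar a/q$ lie in $(0,1]$, and the smaller is at least $1-\nu$ times the larger. They therefore differ by at most $\nu$. It remains to prove $\nu^2\le F+2\omega$.

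- If $\widehat q\ge q$, then $F=\nu(\widehat q-\bar q)/q\ge\nu(\nu-\omega)\ge\nu^2-\omega$.
- If $\widehat q<q$ and $\bar q\ge\widehat q$, then $F=\nu(\bar q-\widehat q)/\widehat q\ge\nu(\bar q-\widehat q)/q\ge\nu^2-\omega$.
- If $\bar q<\widehat q<q$, then $F\ge-\nu$ and $\nu\le\omega$, so $F+2\omega\ge\nu\ge\nu^2$. ■

**Proof of Lemma 6.** Let $r=|\theta|$. If $r=0$, the event $\{L_\theta>T\}$ is empty. Otherwise it implies

$$\langle X,\theta\rangle/r>(\log T)/r+r/2\ge t.$$

The left side has distribution $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(r,1)$ under $P_\theta$. The usual Gaussian tail bounds give (i) and (ii).

For (iii), use $L_\theta\wedge T\le L_\theta^{1-y}T^y$ with $y=(r^2-t^2)/(2r^2)$. Then

$$\mathbb E_0(L_\theta\wedge T)\le\exp\Big\{\frac y2(t^2-r^2+yr^2)\Big\}=\exp\Big\{-\frac{(r^2-t^2)^2}{8r^2}\Big\}\le e^{-z^2/8}.$$

For (iv), part (iii) gives $\mathbb E_0(L_\theta\wedge n)\le n^{-9/4}\le1/(2n)$ when $|\theta|\ge4r_n$. One such point of $\Theta$, if there is any, covers all the others in the sense of (6).

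In the rest of $\Theta$, take a maximal $1/n$-separated set. It has at most $(1+8nr_n)^d$ points. It covers that part of $\Theta$ because $\mathbb E_0|L_\theta-L_{\theta'}|\le|\theta-\theta'|$ by Pinsker's inequality. ■

**Proof of Lemma 7.** Under $P_\theta$, the variable $|X|^2$ has mean $d+|\theta|^2$ and variance $2d+4|\theta|^2$. If $s=\infty$, Chebyshev's inequality shows that both error probabilities of the rule $1\{|x|^2>d+r^2/2\}$ tend to zero, uniformly over $|\theta|\ge r$. Thus $V(r)\to0$.

Suppose that $s<\infty$. Then $d\to\infty$ and $r/\sqrt d\to0$. Hence $Y=(|X|^2-d)/\sqrt{2d}$ converges in distribution to $\mathcal N(0,1)$ under $P_0$, and to $\mathcal N(s,1)$ under $P_\theta$ with $|\theta|=r$.

Use as a rule the posterior probability of the limiting mixture, evaluated at $Y$. This rule is continuous and nondecreasing in $Y$, and $Y$ is stochastically increasing in $|\theta|$. The worst case is therefore $|\theta|=r$, which gives $\limsup V(r)\le m_a(s)$.

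Conversely, let $G$ be uniform on the sphere of radius $r$. By symmetry,

$$\int L_\theta(x)\,dG=e^{-r^2/2}\int\cosh\langle x,\theta\rangle\,dG,$$

which is a nondecreasing function of $|x|$. So $\tau_G=k_n(Y)$ for some nondecreasing $k_n:\mathbb R\to[0,1]$.

By Helly's theorem, every subsequence has a further subsequence along which $k_n$ converges to a monotone function $k$ at the continuity points of $k$. By monotonicity, $k_n(y_n)\to k(y)$ whenever $y_n$ tends to such a point $y$. The limiting distributions have no atoms. By the extended continuous mapping theorem, $B(u_G)$ therefore converges to the risk of $k$ in the limiting mixture, which is at least $a\,m_a(s)$. Since $aV(r)\ge B(u_G)$, the lemma follows. ■

**Proof of Lemma 8.** Here $\gamma\to0$. Chernoff's bound gives $P_0(|X|^2>d+y)\le e^{-J(y)}$. Since $J(y)/y^2$ is nonincreasing,

$$P_0(A^c)/a\le\exp\{-(1-\gamma)^2J_n+\log(1/a)\}\to0.$$

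Next, $t=\sqrt{2\log T}=r_n-o(1)$ and $\gamma r_n\to\infty$. By Lemma 6(ii), $P_\theta(L_\theta>T)\to0$ uniformly over $|\theta|\le(1-\gamma/4)r_n$.

For the remaining $\theta$ we have $|\theta|^2\ge(1-\gamma/2)r_n^2$, and so $|\theta|^2-(1-\gamma)r_n^2\ge\gamma|\theta|^2/2$. Chebyshev's inequality gives, uniformly over these $\theta$,

$$P_\theta(A)\le\frac{4(2d+4|\theta|^2)}{\gamma^2|\theta|^4}=O\Big(\frac d{\gamma^2\log^2n}+\frac1{\gamma^2\log n}\Big)=O(\gamma^2).\qquad■$$

**Proof of Lemma 9.** Choose $c>1$ with $\limsup c^2J_n/\log(1/a)<1$. Put $y=2c\log n$, $v=y/d$ and $G=\mathcal N(0,vI_d)$.

Since $\log(1/a)\le\log n$, we have $\limsup J_n/\log n<1$. Now $J_n/\log n\to1$ along any subsequence on which $d/\log n\to0$, so $\liminf d/\log n>0$. Thus $d\to\infty$ and $v$ is bounded.

Under $G$, $|\theta|^2/(2\log n)\to c>1$ in probability. Lemma 6(iii), with $T=n\log n$ and $z=(\log n)^{1/4}$, gives

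$$B(u_G^T)/a\le\int\mathbb E_0(L_\theta\wedge T)\,dG\to0.$$

The alternative density is $f=\mathcal N(0,(1+v)I_d)$. Under $f$, the variable $\log(f/\phi)$ is distributed as $\frac v2\chi^2_d-\frac d2\log(1+v)$. Its mean is $J(y)\le c^2J_n$. By (12), its variance is

$$y^2/(2d)\le2(1+v)J(y)=O(\log(1/a)).$$

As $\log(1/a)\to\infty$, Chebyshev's inequality shows that $af/\phi\to0$ in probability under $f$. Therefore

$$\frac{B(u_G)}a=\mathbb E_f\Big[\frac{\bar a}{\bar a+af/\phi}\Big]\longrightarrow1.\qquad■$$
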